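# An elementary proof of the equivalence theorem for invertible neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishikawa, Teshima, Tojo, Oono, Ikeda, and Sugiyama showed that, for invertible neural networks (INNs), Sobolev universality is the same property for four target classes: diffeomorphisms, flow endpoints, triangular maps, and single-coordinate transformations. Their proof uses the simplicity theorem for diffeomorphism groups. We prove their theorem for all orders and exponents, under the original assumptions on the layers, using only textbook analysis and topology. One identity replaces the simplicity theorem: on a compact set, a compactly supported diffeomorphism is a single flow endpoint followed by a translation.

## 1 Introduction

An *invertible neural network* (INN) is a composition of affine maps and bijective layers, such as coupling flows or neural ordinary differential equations (NODEs). The layers have restricted forms, so it is natural to ask which maps their compositions can approximate. The main theorem of Ishikawa et al. [1] reduces this question to the approximation of maps that alter one coordinate.

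The proof in [1] extends the target to a compactly supported diffeomorphism by integrating an isotopy. It factors the extension into flow endpoints by the simplicity theorem of Herman, Thurston, Epstein, and Mather, and factors these further by an induction on principal minors. It then develops a calculus of piecewise diffeomorphisms in order to approximate all the factors together.

**Our contributions.**

1. We remove the simplicity theorem. If a translation $T$ moves $h(K)$ off the support of $h$, then $T\circ h=h^{-1}\circ T\circ h$ on $K$, and the right-hand side is the time-one map of a flow. Thus one flow endpoint suffices (Proposition 1).
2. We shorten the other steps. A conjugation replaces the isotopy, and a telescoping product replaces the principal minors. Continuity of composition in each variable separately replaces the calculus of piecewise maps.
3. We give a direct argument for $W^{r,p}$ with $p<\infty$ and $r\ge2$ (Proposition 2). In this range the chain rule does not justify approximating a composition factor by factor; see the remark in Appendix A.

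No result of [1] is used. Appendices A and B contain the whole proof when $p=\infty$ or $r\le1$, and Appendix C covers the remaining range.

**Notation.** As in [1], we fix $d\ge2$. The standard basis is $\mathbf e_1,\dots,\mathbf e_d$, and $\mathrm{Aff}$ is the group of invertible affine maps of $\mathbb R^d$. The group $\mathrm{Diff}^s_c$ consists of the $C^s$-diffeomorphisms of $\mathbb R^d$ that equal $\mathrm{Id}$ outside a compact set. We write $\Phi^v_t$ for the flow of a vector field $v$, and $\phi_*v=(D\phi\,v)\circ\phi^{-1}$ for its pushforward by a diffeomorphism $\phi$.

The space $C^r=C^r(\mathbb R^d,\mathbb R^d)$ carries the metrizable topology of locally uniform convergence of derivatives up to order $r$. Composition is jointly continuous in this topology.

## 2 Preliminaries and Related Work

### 2.1 Invertible Neural Networks

**Definition 1 (INNs).** For a set $\mathcal G$ of bijections of $\mathbb R^d$, put
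$$\mathrm{INN}_{\mathcal G}=\{W_1\circ g_1\circ\cdots\circ W_n\circ g_n:\ n\ge1,\ W_i\in\mathrm{Aff},\ g_i\in\mathcal G\}.$$

We use only the following part of the definition of a *piecewise $C^k$-diffeomorphism* $g$ in [1]. There is a locally finite family of disjoint open sets $V_i$ whose union has full measure, and each $g|_{V_i}$ extends to a $C^k$-diffeomorphism $\tilde g_i$ from a neighborhood of $\overline{V_i}$ onto its image.

A map is *locally $C^{r-1,1}$* if it is $C^{r-1}$ and its derivatives of order $r-1$ are locally Lipschitz.

### 2.2 Universal Approximation Properties

For open $U\subset\mathbb R^d$, the space $W^{r,p}_{\rm loc}(U,\mathbb R^d)$ has the metrizable topology given by the seminorms
$$\|f\|_{K,r,p}=\sum_{|\alpha|\le r}\|\partial^\alpha f\|_{L^p(K)},\qquad K\subset U\text{ compact}.$$

**Definition 2 (Universality).** A set $\mathcal M$ of maps on $\mathbb R^d$ is *$W^{r,p}$-universal* for a class $\mathcal F$ if, for each $f\colon U\to\mathbb R^d$ in $\mathcal F$, the restrictions of its elements to $U$ lie in $W^{r,p}_{\rm loc}(U,\mathbb R^d)$ and have $f$ in their closure. For $r=0$ we also say *$L^p$-universal*.

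### 2.3 Related Work

The theorem of [1] extends results of Teshima et al. [2, 3]. The shortest related proof we know is that of Lyu et al. [4], who factor a diffeomorphism into near-identity maps and then into single-coordinate maps. It treats differentiable layers in the $C^k$ norm, and does not give the equivalence for flow endpoints, nonsmooth layers, or finite $p$.

Several of our tools are borrowed.

- The extension by conjugation in Appendix B.2 is the argument behind the disc theorem of Palais [5].
- Moving a set off the support of a map is a standard device for transformation groups, used for example by Epstein [6].
- Lemma 3 is a factorization from [1, 2, 4], akin to the classical decomposition into primitive maps [7, Theorem 10.7]. We only shorten its proof.
- The $L^p$-density of diffeomorphisms is due to Brenier and Gangbo [8]. Our proof follows the known plan of contracting small cells and then moving finitely many points [9, 10].
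- Appendix C adapts the method of Andersén–Lempert theory [11, 12], where sums of vector fields are realized by compositions. Duan and Cai [13, 14] obtain uniform approximation from affine fields and one nonlinear field in a similar spirit.

We have not seen Proposition 1 or 2 in the literature. Related NODE results use several flows [3, 15] or extra dimensions [16].

## 3 General Framework

### 3.1 Equivalence of Universal Approximation Properties

**Definition 3 (Target classes).**

- $\mathcal D^s$ consists of the $C^s$-diffeomorphisms $f\colon U\to f(U)\subset\mathbb R^d$, where $U\subset\mathbb R^d$ is open and $C^s$-diffeomorphic to $\mathbb R^d$. For $s=0$, read "homeomorphism".
- $\Xi^\infty$ consists of the *flow endpoints* $\Phi^v_1$ with $v\in C^\infty_c(\mathbb R^d,\mathbb R^d)$.
- $\mathcal T^\infty$ consists of the smooth maps $\tau\colon\mathbb R^d\to\mathbb R^d$ such that each $\tau_k$ depends only on $x_1,\dots,x_k$ and is strictly increasing in $x_k$.
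- $\mathcal S^\infty_c$ consists of the elements of $\mathrm{Diff}^\infty_c$ that leave the first $d-1$ coordinates unchanged.

In [1], $\Xi^\infty$ is defined through smooth flows supported in a fixed compact set. Differentiating the group law in time shows that this is the same class.

**Theorem 1 (Equivalence for Sobolev universality; [1, Theorem 1]).** *Let $r\ge0$ be an integer, $p\in[1,\infty]$, and $\mathcal G$ a set of bijections of $\mathbb R^d$. Assume one of the following.*

**(A)** *$p<\infty$, and every $g\in\mathcal G$ is a piecewise $C^{r+1}$-diffeomorphism, and is $C^r$ if $r\ge1$. Put $s=r$.*

**(B)** *$p=\infty$, every $g\in\mathcal G$ is locally $C^{r-1,1}$ (locally $L^\infty$ if $r=0$), and preimages of null sets under $g$ are null. Put $s=\max\{r,1\}$.*

*Then the following statements are equivalent.*

1. *$\mathrm{INN}_{\mathcal G}$ is $W^{r,p}$-universal for $\mathcal D^s$.*
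2. *$\mathrm{INN}_{\mathcal G}$ is $W^{r,p}$-universal for $\Xi^\infty$.*
3. *$\mathrm{INN}_{\mathcal G}$ is $W^{r,p}$-universal for $\mathcal T^\infty$.*
4. *$\mathrm{INN}_{\mathcal G}$ is $W^{r,p}$-universal for $\mathcal S^\infty_c$.*

*In case (A) with $r=0$, they are also equivalent to $L^p$-universality for $C^0(U,\mathbb R^d)$ for every open $U\subset\mathbb R^d$.*

The proof is in Appendix B.

### 3.2 Two Stronger Statements

The proof passes through two propositions that give more than the theorem requires.

**Proposition 1 (One flow suffices).** *For every integer $s\ge1$, the set $\mathrm{Aff}\circ\Xi^\infty=\{W\circ\xi: W\in\mathrm{Aff},\ \xi\in\Xi^\infty\}$ is $W^{s,\infty}$-universal for $\mathcal D^s$.*

**Proposition 2 (From finite $p$ to $p=\infty$).** *In case (A) with $r\ge2$, statement 4 implies that $\mathrm{INN}_{\mathcal G}$ is $W^{r,\infty}$-universal for $\Xi^\infty$.*

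They are proved in Appendices B.2 and C, respectively.

## 4 Application of the General Framework

Let $\mathcal H$ be a set of Lipschitz $C^r$ vector fields whose closure in $C^r$ contains $C^\infty_c(\mathbb R^d,\mathbb R^d)$. By continuous dependence of flows on their vector fields, the maps $\Phi^v_1$ with $v\in\mathcal H$ approximate every flow endpoint in $C^r$. Proposition 1 therefore gives the following.

**Corollary 1.** *The set $\{W\circ\Phi^v_1: W\in\mathrm{Aff},\ v\in\mathcal H\}$ is $W^{r,\infty}$-universal for $\mathcal D^{\max\{r,1\}}$.*

Thus one NODE layer suffices, whereas [1] gives no bound on their number. The affine layer matters even for orientation-preserving targets, since an autonomous flow alone cannot exchange and compress two disjoint balls [17, Theorem 2.7].

## 5 Conclusion

Universality is tested on compact sets, which leaves room to translate the image of the target away from its support. For this reason the equivalence theorem needs no structure theory of diffeomorphism groups. Our arguments are qualitative, and bounding the size of the resulting networks is left for future work.

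## Appendix A. Compatibility of approximation and composition

From now on, $X=W^{r,p}_{\rm loc}(\mathbb R^d,\mathbb R^d)$, and (A) or (B) holds.

In case (A) with $r\ge1$, *every $g\in\mathcal G$ is a $C^r$-diffeomorphism of $\mathbb R^d$.* Indeed, the sets $\overline{V_i}$ cover $\mathbb R^d$, because their union is closed and dense. On $\overline{V_i}$ we have $Dg=D\tilde g_i$ by continuity. So $g$ is a $C^r$ bijection whose derivative is everywhere invertible.

**Lemma 1.**

(a) *For $g\in\mathcal G\cup\mathrm{Aff}$, the map $u\mapsto u\circ g$ is continuous from $X$ to $X$. Hence the same holds for $g\in\mathrm{INN}_{\mathcal G}$, and taking $u=\mathrm{Id}$ gives $\mathrm{INN}_{\mathcal G}\subset X$.*

(b) *Suppose $p=\infty$ or $r\le1$. For $\tau\in\mathrm{Diff}^\infty_c$, the map $u\mapsto\tau\circ u$ is continuous from $X$ to $X$.*

*Proof.* (a) The map is linear. Given a closed ball $K$, it suffices to find a compact set $L$ and a constant $C$ with $\|u\circ g\|_{K,r,p}\le C\|u\|_{L,r,p}$.

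- *Case (A), $r=0$.* Only finitely many $V_i$ meet $K$, and $|\det D\tilde g_i|$ has a positive lower bound on $K\cap\overline{V_i}$. Change variables on each of these pieces, and let $L$ be the union of the sets $\tilde g_i(K\cap\overline{V_i})$.
- *Case (A), $r\ge1$.* This is the invariance of $W^{r,p}_{\rm loc}$ under a $C^r$ change of variables.
- *Case (B), $r=0$.* The map $g$ sends almost all of $K$ into some ball $L$, and preimages of null sets are null.
- *Case (B), $r\ge1$.* Here $X$ is the space of locally $C^{r-1,1}$ maps. On a ball, its seminorm is equivalent to the sum of the suprema and Lipschitz constants of the derivatives of order at most $r-1$. Each such derivative of $u\circ g$ is a sum of terms $(\partial^\beta u)\circ g$ with $|\beta|\le r-1$, multiplied by locally Lipschitz functions that depend only on $g$. Take for $L$ a ball containing $g(K)$.

(b) Let $u_n\to u$ in $X$. Suppose first that $p=\infty$. By the chain rule, each derivative of $\tau\circ u$ of order at most $r$ is almost everywhere a fixed continuous function of $(\partial^\alpha u)_{|\alpha|\le r}$. Uniform continuity on bounded sets gives the claim.

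If $p<\infty$, then $\tau\circ u_n\to\tau\circ u$ in $L^p_{\rm loc}$ because $\tau$ is Lipschitz. For $r=1$ we also have
$$D(\tau\circ u_n)-D(\tau\circ u)=D\tau(u_n)(Du_n-Du)+\big(D\tau(u_n)-D\tau(u)\big)Du .$$
The first term tends to $0$ in $L^p_{\rm loc}$ since $D\tau$ is bounded. So does the second, by dominated convergence, since $D\tau(u_n)\to D\tau(u)$ locally in measure. ∎

*Remark.* In [1, Appendix B], continuity of composition for higher derivatives is deduced from the case $r=0$ by the chain and Leibniz rules. We do not see how to complete that deduction for all $p<\infty$ and $r\ge2$. The second derivative of $\tau\circ u$ contains $D^2\tau(u)[Du,Du]$, and the $W^{2,p}$ norm does not control $Du$ in $L^{2p}$ when $2p<d$; compare [18]. Appendix C avoids this step.

## Appendix B. Proof of Theorem 1: Equivalence of universal properties

We first deduce the theorem from its ingredients, and then prove them.

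### B.1 Proof of Theorem 1

Let $N$ be the closure of $\mathrm{INN}_{\mathcal G}$ in $X$. Left composition with $W\in\mathrm{Aff}$ is continuous on $X$ and preserves $\mathrm{INN}_{\mathcal G}$, so $W\circ N\subset N$.

**1 ⇒ 3.** Let $\tau\in\mathcal T^\infty$ and $\varepsilon>0$. The map $\tau+\varepsilon\,\mathrm{Id}$ is increasing triangular, hence injective, and its Jacobian has positive diagonal. So it belongs to $\mathcal D^s$ and therefore to $N$. Let $\varepsilon\to0$.

**3 ⇒ 4.** We have $\mathcal S^\infty_c\subset\mathcal T^\infty$, since a compactly supported diffeomorphism of a line is increasing.

**2 ⇒ 1.** We have $\mathrm{Aff}\circ\Xi^\infty\subset N$. By Proposition 1, $\mathrm{INN}_{\mathcal G}$ is $W^{r,p}$-universal for $\mathcal D^{\max\{r,1\}}$. This is statement 1 unless $r=0$ and $p<\infty$. In that case Lemma 4 gives $L^p$-universality for every $C^0(U,\mathbb R^d)$, which in turn implies statement 1. This also accounts for the last sentence of the theorem.

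**4 ⇒ 2.** If $p<\infty$ and $r\ge2$, apply Proposition 2. Otherwise, let $\tau\in\mathcal S^\infty_c$, and take $m_k\in\mathrm{INN}_{\mathcal G}$ with $m_k\to\tau$. For every $m\in\mathrm{INN}_{\mathcal G}$, Lemma 1(a) gives $m_k\circ m\to\tau\circ m$, so $\tau\circ m\in N$. Lemma 1(b) then gives $\tau\circ N\subset N$.

Since $\mathrm{Id}\in\mathcal S^\infty_c\subset N$, it follows that $N$ contains every finite composition of elements of $\mathcal S^\infty_c\cup\mathrm{Aff}$. By Lemma 3, $\Xi^\infty\subset N$. ∎

### B.2 Step 1: From $\mathcal D^s$ to $\Xi^\infty$

**Lemma 2.** *Let $1\le s\le\infty$ and $w\in C^s$.*

(a) *If $w$ has compact support and $\sup\|Dw\|_{\rm op}<1$, then $\mathrm{Id}+w\in\mathrm{Diff}^s_c$.*

(b) *If $w(0)=0$ and $Dw(0)=0$, then $\mathrm{Id}+\chi w\in\mathrm{Diff}^s_c$ for some $\chi\in C^\infty_c(\mathbb R^d)$ equal to $1$ near $0$.*

*Proof.* Part (a) follows from the contraction principle and the inverse function theorem. For (b), take a cutoff $\chi_0$ supported in the unit ball and equal to $1$ near $0$, and put $\chi(x)=\chi_0(x/\varepsilon)$. Then $\|D(\chi w)\|_{\rm op}\le C\sup_{|x|\le\varepsilon}\|Dw(x)\|_{\rm op}$, so (a) applies for small $\varepsilon$. ∎

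*Proof of Proposition 1.* Let $f\colon U\to\mathbb R^d$ belong to $\mathcal D^s$, and let $K\subset U$ be compact. Choose a compact neighborhood $L\subset U$ of $K$. Maps that agree on $L$ have the same derivatives on $K$.

*Extension.* Since $\mathrm{Aff}$ normalizes $\mathrm{Diff}^s_c$, the set $\Gamma=\mathrm{Aff}\circ\mathrm{Diff}^s_c$ is a group. We show that $f$ agrees on $L$ with an element of $\Gamma$.

Suppose first that $U=\mathbb R^d$. After composing on the left with an affine map, we may assume $f(0)=0$ and $Df(0)=I$. By Lemma 2(b), $f$ agrees with some $h_0\in\mathrm{Diff}^s_c$ on a ball $B$ around $0$. Choose $c\in\mathrm{Diff}^\infty_c$ with $c(L)\subset B$, for example by flowing for a long time along a cutoff of the field $-x$.

The diffeomorphism $f\circ c\circ f^{-1}$ of the open set $f(\mathbb R^d)$ is the identity outside the compact set $f(\operatorname{supp}c)$. It therefore extends by the identity to some $\tilde c\in\mathrm{Diff}^s_c$. On $L$ we have $\tilde c\circ f=f\circ c=h_0\circ c$, so $f=\tilde c^{-1}\circ h_0\circ c$ there.

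For general $U$, take a $C^s$-diffeomorphism $\varphi\colon\mathbb R^d\to U$. By the first case, there are $\gamma_1,\gamma_2\in\Gamma$ that agree on $\varphi^{-1}(L)$ with $f\circ\varphi$ and $\varphi$, respectively. Then $f=\gamma_1\circ\gamma_2^{-1}$ on $L$.

*Smoothing.* It now suffices to approximate a given $h\in\mathrm{Diff}^s_c$. Mollifying $h-\mathrm{Id}$ gives smooth maps that equal $\mathrm{Id}$ outside a compact set and converge to $h$ uniformly with $s$ derivatives. They are eventually proper local diffeomorphisms of $\mathbb R^d$, hence coverings, hence diffeomorphisms. So we may assume $h\in\mathrm{Diff}^\infty_c$.

*Displacement.* Choose $b\in\mathbb R^d$ so large that $h(L)+b$ misses $\operatorname{supp}h$. Take $v\in C^\infty_c(\mathbb R^d,\mathbb R^d)$ equal to $b$ on the compact set $h(L)+[0,1]b$. Then
$$\xi=h^{-1}\circ\Phi^v_1\circ h$$
is the time-one map of the compactly supported smooth field $(h^{-1})_*v$, so $\xi\in\Xi^\infty$. For $x\in L$,
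$$\xi(x)=h^{-1}\big(h(x)+b\big)=h(x)+b .$$
Thus $h$ agrees on $L$ with $\xi-b\in\mathrm{Aff}\circ\Xi^\infty$. ∎

### B.3 Step 2: From $\Xi^\infty$ to $\mathcal S^\infty_c$ and permutations

**Lemma 3.** *Every flow endpoint is a finite composition of elements of $\mathcal S^\infty_c$ and coordinate permutations.*

*Proof.* Since $\Phi^v_1$ is the $n$-th iterate of $\Phi^v_{1/n}$, it suffices to factor $\Phi^v_{1/n}=\mathrm{Id}+w$, with $n$ so large that $\sup\|Dw\|_{\rm op}<1$. By Lemma 2(a),
$$G_k=\mathrm{Id}+(w_1,\dots,w_k,0,\dots,0)\in\mathrm{Diff}^\infty_c\qquad(0\le k\le d).$$
The maps $G_k$ and $G_{k-1}$ differ only in their $k$-th component. Hence $G_k\circ G_{k-1}^{-1}$ alters only the $k$-th coordinate, and a permutation conjugates it into $\mathcal S^\infty_c$. Finally,
$$\mathrm{Id}+w=(G_d\circ G_{d-1}^{-1})\circ\cdots\circ(G_1\circ G_0^{-1}).\qquad∎$$

### B.4 $L^p$-universality for continuous mappings

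**Lemma 4.** *For $p<\infty$ and open $U\subset\mathbb R^d$, the smooth diffeomorphisms of $\mathbb R^d$ are $L^p$-universal for $C^0(U,\mathbb R^d)$.*

*Proof.* Fix $f\in C^0(U,\mathbb R^d)$, a compact $K\subset U$, and $\varepsilon>0$. Let $Q_1,\dots,Q_n$ be the open cubes of a grid that meet $K$. They cover $K$ up to a null set. If the grid is fine enough, there are points $b_i$ with distinct last coordinates such that $|f-b_i|\le\varepsilon$ on $K\cap Q_i$. Choose $a_i\in Q_i$ with distinct first coordinates.

By polynomial interpolation, a shear $x\mapsto(x_1,\,x_{>1}+P(x_1))$ sends each $a_i$ to $((a_i)_1,(b_i)_{>1})$. A second shear $x\mapsto(x_1+R(x_d),\,x_{>1})$ sends that point to $b_i$. Since $d\ge2$, their composition $h$ is a smooth diffeomorphism with $h(a_i)=b_i$.

Let $\chi_i$ be smooth, positive on $Q_i$, and zero elsewhere, and put $v(x)=\sum_i\chi_i(x)(a_i-x)$. Under the flow of $v$, each point of $Q_i$ converges to $a_i$ along a segment. Hence $h\circ\Phi^v_t\to b_i$ pointwise and boundedly on $Q_i$. Dominated convergence gives
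$$\lim_{t\to\infty}\|h\circ\Phi^v_t-f\|_{K,0,p}\le\varepsilon\operatorname{vol}(K)^{1/p}.\qquad∎$$

## Appendix C. Proof of Proposition 2

Convergence in $W^{2,p}$ gives, along a subsequence, convergence of the first two derivatives at almost every point. Affine layers can magnify a network at such a point, and the magnified maps are controlled in $C^r$. We compose these maps by Euler's method.

### C.1 Velocities

Let $\mathcal M$ be the set of finite compositions of elements of $\mathcal G\cup\mathrm{Aff}$. By Appendix A, it consists of $C^r$-diffeomorphisms. Its closure $\mathcal C$ in $C^r$ is closed under composition. Call a smooth vector field $v$ a *velocity* if there are $g_n\in\mathcal C$ with
$$n(g_n-\mathrm{Id})\to v\quad\text{in }C^r .$$

**Lemma 5.**

(a) *Sums of velocities, and smooth $C^r$-limits of velocities, are velocities.*

(b) *If $v$ is a velocity and $\phi$ is a smooth diffeomorphism with $\phi^{\pm1}\in\mathcal C$, then $\phi_*v$ is a velocity.*

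(c) *If a velocity $v$ is complete, then $\Phi^v_1\in\mathcal C$.*

*Proof.* Write $g_n=\mathrm{Id}+v_n/n$, so that $v_n\to v$.

(a) If $h_n=\mathrm{Id}+w_n/n\in\mathcal C$ and $w_n\to w$, then $n(g_n\circ h_n-\mathrm{Id})=v_n\circ h_n+w_n\to v+w$. For limits, note that a smooth field is a velocity exactly when its distance to the set $n(\mathcal C-\mathrm{Id})$ tends to $0$. This condition is closed by the triangle inequality.

(b) In $C^r$ we have
$$n(\phi\circ g_n-\phi)=\int_0^1D\phi\big(\mathrm{Id}+tv_n/n\big)\,v_n\,dt\to D\phi\,v .$$
Now compose on the right with $\phi^{-1}$.

(c) We show, in any dimension, that $n(g_n-\mathrm{Id})\to v$ in $C^j$ implies that the $n$-th iterates $g_n^n$ converge to $\Phi_1=\Phi^v_1$ in $C^j$.

Let $j=0$ and let $K$ be compact. Take a closed ball $B$ containing all points within distance $1$ of $\bigcup_{0\le t\le1}\Phi_t(K)$, and let $\Lambda$ be a Lipschitz constant of $v$ on $B$. Both $n(g_n-\mathrm{Id})$ and $n(\Phi_{1/n}-\mathrm{Id})$ tend to $v$ uniformly on $B$. So there are $\varepsilon_n\to0$ with
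$$|g_n(y)-\Phi_{1/n}(z)|\le(1+\Lambda/n)|y-z|+\varepsilon_n/n\qquad(y,z\in B).$$
Once $e^\Lambda\varepsilon_n\le1$, induction on $k\le n$ gives, for $x\in K$,
$$|g_n^k(x)-\Phi_{k/n}(x)|\le\tfrac kn\,e^{\Lambda k/n}\varepsilon_n\le1,$$
where the last bound keeps the iterates in $B$. Take $k=n$.

For $j\ge1$, put $Tg(x,y)=(g(x),Dg(x)y)$. The operation $T$ is linear, respects composition, and sends $\mathrm{Id}$ to $\mathrm{Id}$. Hence $n(Tg_n-\mathrm{Id})\to Tv$ in $C^{j-1}$, and $Tv$ is complete with flow $T\Phi_t$. By induction on $j$, $T(g_n^n)\to T\Phi_1$ in $C^{j-1}$. This means that $g_n^n\to\Phi_1$ in $C^j$. ∎

### C.2 From quadratic fields to all fields

*Proof of Proposition 2.* We first show that every smooth field is a velocity.

*Polynomial fields of degree at most two.* An affine field $v$ is a velocity, since $\mathrm{Id}+v/n\in\mathrm{Aff}$ for large $n$. For a $C^2$-diffeomorphism $g$ and a point $a$, put
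$$Q_{g,a}(x)=\tfrac12\,Dg(a)^{-1}D^2g(a)[x,x].$$
If $g\in\mathcal M$, then $\mathcal M$ also contains the magnified maps
$$g_n(x)=n\,Dg(a)^{-1}\big(g(a+x/n)-g(a)\big).$$
The fields $v_n=n(g_n-\mathrm{Id})$ satisfy $v_n(0)=0$, $Dv_n(0)=0$, and
$$D^kv_n(x)=n^{2-k}Dg(a)^{-1}D^kg(a+x/n)\qquad(2\le k\le r).$$
Thus $v_n\to Q_{g,a}$ in $C^r$, and $Q_{g,a}$ is a velocity.

Let $q$ be a quadratic form. By Lemma 2(b), some $\tau\in\mathcal S^\infty_c$ equals $\mathrm{Id}+q\,\mathbf e_d$ near $0$. Statement 4 provides $m_k\in\mathcal M$ with $m_k\to\tau$ in $X$. Along a subsequence, the first and second derivatives converge almost everywhere, so $Q_{m_k,a}\to Q_{\tau,a}$ for almost every $a$. By Lemma 5(a), $Q_{\tau,a}$ is a velocity for these $a$. Letting $a\to0$ shows that $Q_{\tau,0}=q\,\mathbf e_d$ is a velocity. Permutations and sums now give every polynomial field of degree at most two.

*All smooth fields.* The velocities $\mp x_1x_2\mathbf e_2$ are complete, and their time-one maps are $\phi^{\pm1}$, where
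$$\phi(x)=(x_1,\,e^{-x_1}x_2,\,x_3,\dots,x_d).$$
So $\phi^{\pm1}\in\mathcal C$ by Lemma 5(c). Since $D\phi\,(x_2\mathbf e_1+x_2^2\mathbf e_2)=x_2\mathbf e_1$, Lemma 5(b) shows that
$$\phi_*\big(cx_2\mathbf e_1+cx_2^2\mathbf e_2\big)=c\,e^{x_1}x_2\,\mathbf e_1$$
is a velocity for every $c\in\mathbb R$. Adding its pushforward under the reflection $x_2\mapsto1-x_2$ gives the velocity $c\,e^{x_1}\mathbf e_1$.

Let $\ell,b\in\mathbb R^d$ satisfy $c=\ell\cdot b\ne0$. Let $A$ be a matrix whose first column is $b/c$ and whose other columns form a basis of $\ell^\perp$. Then $A_*(c\,e^{x_1}\mathbf e_1)=e^{\ell\cdot x}b$ is a velocity. By taking limits, this holds for all $\ell$ and $b$.

Finite sums of these fields form a vector space. Its closure in $C^r$ contains all polynomial fields, as one sees by differentiating in $\ell$ at $0$. Polynomials are dense in $C^r$, so every smooth field is a velocity.

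*Return to $\mathrm{INN}_{\mathcal G}$.* Lemma 5(c) now gives $\Xi^\infty\subset\mathcal C$. By Proposition 1, $\mathcal C$ contains every $C^r$-diffeomorphism of $\mathbb R^d$.

A network in $\mathrm{INN}_{\mathcal G}$ must have a layer from $\mathcal G$ as its rightmost factor. So fix $g\in\mathcal G$, which exists by statement 4. Given $\xi\in\Xi^\infty$, choose $m_k\in\mathcal M$ with $m_k\to\xi\circ g^{-1}$ in $C^r$. Then $m_k\circ g\in\mathrm{INN}_{\mathcal G}$, and $m_k\circ g\to\xi$ in $C^r$. ∎
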